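# Localizing Changes in High-Dimensional Regression Models with Adaptive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study change point localization in sparse linear regression when the law of each covariate vector may depend on the entire past. No independence, stationarity or mixing is assumed. For sparsity $s$, noise level $\sigma$, and $K$ changes of size $\kappa\lesssim\sigma$ at spacing $\Delta\gtrsim\sigma^2s\log(p)/\kappa^2$, we show under mild conditions on the dimension $p$ that the minimax localization error has order
$$\frac{\sigma^2\log(eK)}{\kappa^2}+\frac{\sigma^4s^3\log^2p}{\kappa^4\Delta^2}.$$
The second term is caused by the dependence of the design on the past. We also give a polynomial-time estimator, which is within one logarithmic factor of this rate when $\kappa\asymp\sigma$. It removes a factor $Ks^2$ from the error bound of Rinaldo, Wang, Wen, Willett and Yu (2021), and it remains consistent under a signal weaker by a factor $Ks$. Its error is dimension-free once the signal-to-noise ratio is of order $(s\log(n\vee p))^{3/2}$, where the closest earlier guarantees require at least $s^2$.

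## 1 INTRODUCTION

Regression data recorded over time are often collected with feedback. Prices, treatments and control inputs are chosen in the light of earlier outcomes, and the covariate distribution drifts. A change in the regression coefficients can therefore alter the design that is later used to date it. We work with a model that allows this.

**Model 1.** The observations $(x_t,y_t)\in\mathbb R^p\times\mathbb R$ are adapted to a filtration $(\mathcal F_t)$, and
$$y_t=x_t^\top\beta_t+\varepsilon_t,\qquad t=1,\dots,n.$$
The vectors $\beta_t$ are deterministic. There are integers $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$ such that $\beta_t\ne\beta_{t+1}$ exactly when $t\in\{\eta_1,\dots,\eta_K\}$.

The goal is to recover $K$ and to estimate every $\eta_k$ as accurately as possible.

For independent data, multiple changes were treated by Leonardi and Bühlmann (2016), Wang et al. (2021) and Rinaldo et al. (2021). The last paper, our starting point, analyzes a dynamic programming estimator and a group Lasso refinement. Li et al. (2023) and Xu et al. (2024) later obtained errors free of the sparsity and the dimension, under signal conditions at least quadratic in the sparsity. Weakly dependent stationary covariates are allowed by Xu et al. (2024), Cho and Owens (2024) and Cho et al. (2025). Section 3.3 gives a detailed comparison.

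Our contributions are the following.

- We give a polynomial-time estimator that is consistent under a signal condition linear in the sparsity. It is dimension-free under a condition with exponent $3/2$ (Theorem 1).
- We give a second estimator, not polynomial-time, with a smaller error (Theorem 2).
- We prove lower bounds that match Theorem 2 up to constants (Corollary 6). In particular, the exponent $3/2$ cannot be lowered for adaptive designs.

We write $N=n\vee p\ge3$, $\ell=\log N$ and $L=s\ell$, where $s\le p$ bounds the sparsity. The Euclidean norm is $\|\cdot\|$, the $j$th coordinate of $v$ is $v(j)$, and $v_S$ is $v$ with the coordinates outside $S$ set to zero. The coordinatewise product is $\odot$, and scalar functions act on vectors coordinatewise. Intervals are integer intervals, and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. The positive constants $c,C$ may change between lines and depend only on the design constants $c_x,C_x$ of Assumption 1.

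## 2 METHODS

### 2.1 A Multiscale Screening Step

A *dyadic block* is an interval $((i-1)m,im]\subset(0,n]$ whose length $m$ is a power of two. On such a block $I$, compute
$$\check\beta_I\in\arg\min_v\Big\{\sum_{t\in I}(y_t-x_t^\top v)^2+\lambda\sqrt m\,\|v\|_1\Big\},\qquad\lambda=C_\lambda\sigma\sqrt\ell .$$
Let $\hat\beta_I$ retain the $s$ entries of $\check\beta_I$ of largest magnitude, and put $r_m=6c_x^{-2}\lambda\sqrt{s/m}$.

A *window* is a union of three consecutive dyadic blocks of a common length $m\ge C_0L$. It is *flagged* if the estimates on its two outer blocks are more than $2r_m$ apart. Go through the flagged windows in order of increasing length, and keep each one that is disjoint from those already kept. The right endpoints of the kept windows are the preliminary estimators $\tilde\eta_1<\dots<\tilde\eta_{\hat K}$.

Contrasts of local Lasso fits are used by Cho and Owens (2024). The preference for short intervals follows Baranowski et al. (2019).

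### 2.2 Local Refinement

We refine each estimator by bisection, in the spirit of the optimistic search of Kovács et al. (2024). Each step uses a statistic $T(J)$ to decide whether an interval $J$ lies after the change.

**Algorithm 1 (Local refinement).** Set $\tilde\eta_0=0$ and $\tilde\eta_{\hat K+1}=n$. For $k=1,\dots,\hat K$:

1. Let $\tilde\Delta=\min\{\tilde\eta_k-\tilde\eta_{k-1},\tilde\eta_{k+1}-\tilde\eta_k\}$, and let $m$ be the power of two in $(\tilde\Delta/12,\tilde\Delta/6]$. Take consecutive dyadic blocks $B_0,\dots,B_5$ of length $m$ with $\tilde\eta_k\in B_2$.
2. Put $\hat\beta_-=\hat\beta_{B_0}$, $\hat\beta_+=\hat\beta_{B_4}$ and $\hat\delta=\hat\beta_+-\hat\beta_-$. Let $\bar\kappa$ be the element of $2^{\mathbb Z}$ in $(\|\hat\delta\|/2,\|\hat\delta\|]$.
3. Start from $(a,b]=B_1\cup B_2\cup B_3$. While $b-a\ge3$, let $j$ be the largest power of two not exceeding $(b-a)/3$, and let $J=(a+j,b-j]$. If $T(J)>c_x^2\bar\kappa^2|J|/16$, declare $J$ *after* the change and replace $b$ by $b-j$. Otherwise declare $J$ *before* the change and replace $a$ by $a+j$.
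4. Output $\hat\eta_k=a+1$.

If $\tilde\Delta<6$ or $\hat\delta=0$, output $\tilde\eta_k$ instead.

### 2.3 Debiased Statistics

Define
$$g_J=\sum_{t\in J}x_t(y_t-x_t^\top\hat\beta_-),\qquad\hat\varepsilon_t=y_t-x_t^\top\hat\beta_+\quad(t\in B_5).$$
The plug-in statistic is $T_0(J)=g_J^\top\hat\delta$. It is unreliable under feedback, because the design on $B_4$ can align the error of $\hat\delta$ with $g_J$. We instead estimate $g_J^\top\delta^\circ$, where $\delta^\circ$ is a smoothly thresholded version of $\beta_{\eta_k+1}-\hat\beta_-$. This vector is unknown, but it is determined before $J$ is observed.

In the two definitions below, all time indices run over $B_5$.

**A one-step statistic.** Let $\theta=c_x^2\bar\kappa/(8C_x^2\sqrt s)$, and define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=\min\{|x|/\theta,1\}$. Put $f=\varphi'(\hat\delta)\odot g_J$ and $\bar f=f/\|f\|$, with $0/0=0$. Compute recursively
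$$q_t=\sinh\Big(\sqrt{\ell/m}\sum_{t'<t}(\bar f-z_{t'}x_{t'})\Big),\qquad z_t=2C_x^2c_x^{-3}\operatorname{sign}(q_t^\top x_t),$$
and set
$$T_1(J)=g_J^\top\varphi(\hat\delta)+\frac{\|f\|}m\sum_tz_t\hat\varepsilon_t .$$
With $T_1$, the whole procedure needs one Lasso fit per dyadic block and $O(np\log n)$ further operations.

**A fully corrected statistic.** For each set of $2s\wedge p$ coordinates, take a $1/4$-net of the corresponding unit sphere with at most $9^{2s}$ points. Let $\mathcal N$ be the union of these nets. Compute recursively
$$Q_t=\sum_{u,v\in\mathcal N}\exp\Big(\sqrt{L/m}\sum_{t'<t}u^\top(I_p-Z_{t'}x_{t'}^\top)v\Big)\,vu^\top,\qquad Z_t=c_x^{-2}Q_t^\top(Q_tQ_t^\top)^{-1/2}x_t,$$
where the inverse is a pseudo-inverse.

Let $\tau=C_\tau\sigma/\sqrt m$ and $\theta'=C_\theta\tau\sqrt\ell$. Put $\psi(x,v)=\mathbb E\,\mathrm{soft}(x+\sqrt v\,G)$, where $G$ is standard normal and $\mathrm{soft}(x)=\operatorname{sign}(x)(|x|-\theta')_+$. Define
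$$X=\hat\delta+\frac1m\sum_tZ_t\hat\varepsilon_t,\qquad\hat V_j=\frac1{m^2}\sum_tZ_t(j)^2\hat\varepsilon_t^2,\qquad\tilde\delta(j)=\psi\big(X(j),(\tau^2-\hat V_j)\vee\tfrac{\tau^2}2\big).$$
Finally, with $\mathcal H=\{H\subset\{1,\dots,p\}:\|\tilde\delta_H\|\le C_H\sigma L/m\}$, set
$$T_2(J)=\max_{H\in\mathcal H}\ \min_{H'\in\mathcal H}\ \sum_{j\notin H\cup H'}g_J(j)\tilde\delta(j).$$

Three ingredients are borrowed. Debiasing with weights computed in time order is due to Deshpande et al. (2018, 2019). The rules for $z_t$ and $Z_t$ are instances of the potential method for approachability and balancing games (Blackwell, 1956; Spencer, 1977). Smoothing by the unused variance is a device from martingale central limit theory (Bolthausen, 1982).

## 3 MAIN RESULTS

### 3.1 Assumptions

For $k=1,\dots,K$, let
$$\kappa_k=\|\beta_{\eta_k+1}-\beta_{\eta_k}\|,\qquad\Delta_k=\min\{\eta_k-\eta_{k-1},\eta_{k+1}-\eta_k\},\qquad\rho_k=\frac{\Delta_k\kappa_k^2}{\sigma^2+\kappa_k^2}.$$

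**Assumption 1.** The following hold for all $t$ and $k$.

**a.** (Sparsity.) $\|\beta_t\|_0\le s$.

**b.** (Design.) Almost surely, for every unit vector $v$,
$$\mathbb E_{t-1}(v^\top x_t)^2\ge c_x^2\quad\text{and}\quad\mathbb E_{t-1}\exp\{(v^\top x_t)^2/C_x^2\}\le2.$$

**c.** (Noise.) $\mathbb E(\varepsilon_t\mid\mathcal F_{t-1},x_t)=0$ and $\mathbb E_{t-1}\exp(\varepsilon_t^2/\sigma^2)\le2$.

**d.** (Signal-to-noise ratio.) $\rho_k\ge C_{\rm SNR}L$.

Parts (b) and (c) are conditional versions of the usual eigenvalue and sub-Gaussian assumptions. Within these bounds, the law of $x_t$ may be any unknown function of the past. The supports may vary over time, and the coefficients need not be bounded.

The constants $C_\lambda,C_0,C_\tau,C_\theta,C_H,C_{\rm SNR}$ are chosen sufficiently large, in this order, depending only on $c_x$ and $C_x$. The procedures use $s$, $\sigma$, $c_x$ and $C_x$. They do not use $K$, the spacings or the jump sizes.

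### 3.2 Localization Rates

**Theorem 1.** *Under Model 1 and Assumption 1, run Algorithm 1 with $T_1$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha-C/N$, we have $\hat K=K$ and*
$$|\hat\eta_k-\eta_k|\le C\Big\{\Big(1+\frac{\sigma^2}{\kappa_k^2}\Big)\log\frac{2K}\alpha+h_k\Big\}\quad\text{for all }k,\tag{1}$$
*where*
$$h_k=\frac{\sigma^2}{\kappa_k^2}\cdot\frac{L^3}{\rho_k^2}.$$

For $\kappa_k\lesssim\sigma$, the first term in (1) is the error of an oracle that knows the coefficient vectors. The term $h_k$ is always at most $\sigma^2L/\kappa_k^2$, and it decays quadratically in $\rho_k$. It is absorbed by the first term once $\rho_k\ge L^{3/2}$.

**Theorem 2.** *If in addition $\Delta_k\ge\ell^4$ for all $k$, then the conclusion of Theorem 1 holds for the statistic $T_2$ with*
$$h_k=\frac{\sigma^2}{\sigma^2+\kappa_k^2}\cdot\frac{sL^2}{\rho_k^2}.$$

For contrast, we record what the same argument gives without feedback. This is ordinary sample splitting; see Qian et al. (2024) for related uses.

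**Corollary 3.** *If the observations are independent, then the conclusion of Theorem 1 holds for $T_0$ with $h_k=0$.*

### 3.3 Comparisons

Let $\kappa=\min_k\kappa_k$ and $\Delta=\min_k\Delta_k$. The table assumes $\kappa\le\sigma$ and suppresses constants.

| Result | Design | Required $\Delta\kappa^2/\sigma^2$ | Error, in units of $\sigma^2/\kappa^2$ |
|---|---|---|---|
| Rinaldo et al., Theorem 1 | i.i.d. | $Ks^2\ell^{1+\xi}$, $\xi>0$ | $Ks^2\ell$ |
| Rinaldo et al., Corollary 2 | i.i.d. | $Ks^2\ell^{1+\xi}$ | $s\ell$ |
| Li et al., Theorem 3.7 ($K$ bounded) | i.i.d. Gaussian | $\gg s^2\ell^3$ | $O_P(1)$ |
| Xu et al., Theorem 3 ($K$ bounded) | stationary, weakly dependent | $\gg s^2\ell^2$ or more | $O_P(1)$ |
| Theorem 1 | adaptive | $s\ell$ | $O_P(\log(eK)+\sigma^4L^3/(\kappa^4\Delta^2))$ |
| Theorem 1 | adaptive | $(s\ell)^{3/2}$ | $O_P(\log(eK))$ |

Under the signal condition of Rinaldo et al. (2021), we have $L^3/\rho_k^2\lesssim\ell$. Taking $\alpha=1/N$ in Theorem 1 then gives the error $C\sigma^2\ell/\kappa^2$ with polynomially small failure probability. This gains a factor $Ks^2$ over their main theorem and a factor $s$ over their refinement.

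For $\kappa>\sigma$, their bound on the coefficients gives $\kappa^2\lesssim s$. Their conditions then imply Assumption 1(d) when $\sigma$ is bounded away from zero, and (1) is at most $C\sigma^2s\ell/\kappa^2$.

Xu et al. (2024) conjecture that their strengthened signal condition is necessary for inference. They use it to prove that the error is $O_P(\kappa^{-2})$. Under Assumption 1, the exponent $3/2$ suffices for that conclusion. The two design classes both contain i.i.d. sub-Gaussian covariates, but neither contains the other. Theirs includes heavier tails and high-dimensional Gaussian autoregressions, while ours allows nonstationarity and dependence that never decays.

The covariance scanning method of Cho et al. (2025) does not need sparse coefficients. Its error bound is of order at least $\sigma^2s\ell/\kappa^2$ for an isotropic design and a change spread evenly over $s$ coordinates. Cho and Li (2025, 2026) develop this approach for a single change with i.i.d. covariates.

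### 3.4 Lower Bounds

Let $\mathcal P$ consist of the laws satisfying Model 1 and Assumption 1(a)–(c) with $c_x^2=1/2$ and $C_x=3$, and having exactly $K\ge1$ change points, all with $\kappa_k\ge\kappa$ and $\Delta_k\ge\Delta$. Let $\mathfrak R$ be the smallest $h$ for which some estimator satisfies
$$\inf_{P\in\mathcal P}P\big(\hat K=K,\ \max_k|\hat\eta_k-\eta_k|\le h\big)\ge0.95 .$$
In this subsection we assume
$$n\ge(2K+1)\Delta,\qquad\kappa\le\sigma/8,\qquad\Delta\kappa^2\ge2C_{\rm SNR}\sigma^2L.\tag{2}$$

**Lemma 4.** $\mathfrak R\ge c\,\sigma^2\log(eK)/\kappa^2$.

**Lemma 5.** *If $p\ge s^3$, then $\mathfrak R\ge c\,\sigma^4s^3\log^2(p)/(\kappa^4\Delta^2)$.*

The construction for Lemma 5 is conditionally Gaussian, and its design reacts to the past only once. Combining the two lemmas with Theorem 2 gives the minimax rate.

**Corollary 6.** *Suppose that (2) holds, $p\ge s^3$, $\log n\lesssim\log p$, $\Delta\ge\ell^4$, and $N$ is sufficiently large. Then*
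$$\mathfrak R\asymp\frac{\sigma^2\log(eK)}{\kappa^2}+\frac{\sigma^4s^3\log^2p}{\kappa^4\Delta^2}.$$

For bounded $K$, the oracle error $\sigma^2/\kappa^2$ is therefore attainable in this regime if and only if $\kappa\Delta/\sigma\gtrsim s^{3/2}\log p$. When $\kappa\asymp\sigma$, Theorem 1 matches the first term of the rate, and it matches the second up to one factor $\log p$.

Lemma 4 of Rinaldo et al. (2021) states a lower bound of order $s\sigma^2/\kappa^2$ for independent data. That bound conflicts with Theorem 1, and also with Li et al. (2023). Step 2 of its proof compares two mixtures on the disputed observations only, although the same random coefficient vector also generates the preceding segment. We do not use it.

## 4 DISCUSSION

Feedback leaves a signal of order $s\log N$ sufficient for counting the changes, but it limits how accurately they can be dated. Corollary 6 determines this limit up to constants. We do not know whether it can be reached in polynomial time when $\kappa\ll\sigma$, since $T_2$ requires exhaustive search. Adaptation to unknown $s$ and $\sigma$ is also left open.

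---

# Supplementary Materials

## 5 Proof of Theorem 1

### 5.1 Sketch of the Proofs

Theorem 1 follows from two propositions, one for each stage of the procedure. Let $\mathcal E$ be the event that $\|\hat\beta_I-\beta\|\le r_{|I|}$ for every dyadic block $I$ of length at least $C_0L$ on which $\beta_t$ equals a constant $\beta$. Lemma 10 shows that $\mathbb P(\mathcal E)\ge1-C/N$.

**Proposition 7.** *On $\mathcal E$, we have $\hat K=K$ and $|\tilde\eta_k-\eta_k|\le\Delta_k/100$ for all $k$.*

The blocks in Algorithm 1 depend on all the data, so martingale inequalities do not apply to them directly. We therefore list their possible values in advance. Call a triple $(m,B_2,\bar\kappa)$ *admissible* for $k$ if

- $m$ is a power of two in $[\Delta_k/13,\Delta_k/5]$;
- $B_2$ is a dyadic block of length $m$ within distance $\Delta_k/100$ of $\eta_k$; and
- $\bar\kappa\in2^{\mathbb Z}\cap[\kappa_k/3,2\kappa_k]$.

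There are at most 12 admissible triples. For each of them, $\eta_k\in B_1\cup B_2\cup B_3$, the block $B_0$ lies in the segment preceding the change, and $B_4\cup B_5$ lies in the segment following it.

When $k$ is fixed we drop it from the notation, and we put
$$\nu^2=\sigma^2+\kappa^2,\qquad\omega=\sqrt{L/\rho},\qquad\Omega=\sigma L/m,\qquad w_J=\kappa^2|J|/\nu^2 .$$
Since $m\ge\rho\nu^2/(13\kappa^2)$, every admissible triple satisfies
$$\sqrt{L/m}\le C\omega,\qquad r_m\le C\omega\kappa,\qquad\Omega\le C\omega\kappa,\qquad\Omega\le\frac{13\sigma\kappa^2L}{\nu^2\rho}.\tag{3}$$
By Assumption 1(d), $\omega$ can be made smaller than any given constant.

**Proposition 8.** *Fix $k$, an admissible triple, and an interval $J\subset B_1\cup B_2\cup B_3$ contained in $(0,\eta]$ or in $(\eta,n]$. Suppose that $C'h\le|J|\le m$ for a sufficiently large constant $C'$. Then the probability that $\mathcal E$ holds and the test based on $T_1(J)$ declares the wrong side is at most $Ce^{-cw_J}+CN^{-3}$.*

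*Proof of Theorem 1.* On $\mathcal E$, Proposition 7 gives $\tilde\Delta\in[0.98\Delta_k,1.02\Delta_k]$. Also $|\|\hat\delta\|-\kappa_k|\le2r_m$. Hence the triple selected by the algorithm is admissible.

Fix $k$ and an admissible triple. At a step of size $j$, both $a$ and $b$ are multiples of $j$, and $b-a\in\{3j,4j\}$. The tested interval satisfies $j\le|J|\le m$. Initially $\eta\in[a,b]$. If this remains true throughout, the final error is at most 1.

Otherwise, consider the step at which $\eta$ is lost. There are two possibilities:

- $a\le\eta<a+j$, and $J$ lies after the change but is declared before it;
- $b-j<\eta\le b$, and $J$ lies before the change but is declared after it.

In the first case $a$ is determined by $\eta$ and $j$, and in the second case $b$ is. So $J$ is one of at most four deterministic intervals. The final error is at most $4j$.

Let $j_0=C\{\nu^2\kappa^{-2}\log(2K/\alpha)+h\}$. Sum the bound of Proposition 8 over the admissible triples, the four intervals and the dyadic steps $j\ge j_0$. The total is at most $\alpha/K+CN^{-2}$. A union bound over $k$ proves (1). ∎

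### 5.2 Large Probability Events

Call an adapted sequence $(Y_t)_{t\in I}$ *$A$-subexponential* if $\mathbb E_{t-1}e^{|Y_t|/A}\le2$. The number $A$ may be any quantity known before $I$ begins. A product of conditionally sub-Gaussian variables with parameters $A_1$ and $A_2$, in the sense of Assumption 1, is $A_1A_2$-subexponential.

**Lemma 9.** *Let $I$ be a fixed interval and $w>0$. Suppose that all sequences below are $A$-subexponential.*

*(i) With probability at least $1-2e^{-w}$,*
$$\Big|\sum_{t\in I}(Y_t-\mathbb E_{t-1}Y_t)\Big|\le4A\max\{\sqrt{|I|w},w\}.$$

*(ii) Let $0<\gamma\le1/(2A)$, and put $\pi_t(i)=\exp\{\gamma\sum_{t'\in I,t'<t}Y_{t'}(i)\}$ for $i$ in a finite set $\mathcal I$. Suppose that $\sum_i\pi_t(i)\mathbb E_{t-1}Y_t(i)\le0$ for all $t$. Then, with probability at least $1-e^{-w}$,*
$$\max_i\sum_{t\in I}Y_t(i)\le(\log|\mathcal I|+w)/\gamma+4\gamma A^2|I|.$$

*(iii) If $|I|\ge\ell^4/13$, then with probability at least $1-3N^{-5}$, both $\sum_I|Y_t|^3\le CA^3|I|$ and $\sum_IY_t^2\le CA^2|I|$.*

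*Proof.* We have $\mathbb E_{t-1}|Y_t|^i\le2\,i!\,A^i$. Hence, for $|\gamma|\le1/(2A)$,
$$\mathbb E_{t-1}e^{\gamma Y_t}\le1+\gamma\,\mathbb E_{t-1}Y_t+4\gamma^2A^2 .$$
Part (i) follows from Chernoff's bound with $|\gamma|=\min\{\sqrt{w/|I|},1\}/(2A)$.

In (ii), the conditional mean of $\sum_i\pi_{t+1}(i)$ is at most $(1+4\gamma^2A^2)\sum_i\pi_t(i)$. Iterate and apply Markov's inequality.

For (iii), take $A=1$. Outside an event of probability $2N^{-5}$, all $|Y_t|\le6\ell$. The variables $U_t=\min\{|Y_t|/(6\ell),1\}^3$ satisfy
$$\mathbb E_{t-1}e^{U_t}\le1+2\,\mathbb E_{t-1}U_t\le1+24/(6\ell)^3.$$
Thus $\sum_IU_t\le24|I|/(6\ell)^3+5\ell$ outside an event of probability $N^{-5}$. This gives $\sum_I|Y_t|^3\le24|I|+1080\ell^4$. Hölder's inequality gives the bound on the squares. ∎

We use two standard properties of the net (Vershynin, 2018, Sections 4.2 and 4.4). First, $\log|\mathcal N|\le CL$. Second, for every matrix $M$,
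$$\sup\{u^\top Mv:\ u,v\text{ are }2s\text{-sparse unit vectors}\}\le2\max_{u,v\in\mathcal N}u^\top Mv.\tag{4}$$
We also write $\Sigma_t=\mathbb E_{t-1}x_tx_t^\top$, so that $c_x^2I_p\preceq\Sigma_t\preceq C_x^2I_p$.

**Lemma 10.** $\mathbb P(\mathcal E)\ge1-C/N$.

*Proof.* This is the usual Lasso argument. Fix a block $I$ of length $m\ge C_0L$ with constant coefficient $\beta$, and let $\Gamma=m^{-1}\sum_I(x_tx_t^\top-\Sigma_t)$. By Lemma 9(i) and (4), with probability at least $1-CN^{-3}$,
$$\Big\|\sum_Ix_t\varepsilon_t\Big\|_\infty\le\lambda\sqrt m/4,\qquad|u^\top\Gamma u'|\le c_x^2/50\quad\text{for all }s\text{-sparse unit }u,u'.$$
Let $v=\check\beta_I-\beta$ and $S=\operatorname{supp}\beta$. Comparing the objective at $\check\beta_I$ and at $\beta$ gives
$$\sum_I(x_t^\top v)^2\le\tfrac12\lambda\sqrt m\,(3\|v_S\|_1-\|v_{S^c}\|_1).$$
In particular, $\|v\|_1\le4\sqrt s\|v\|$.

Split $v$ into groups of $s$ coordinates, in decreasing order of magnitude. The norms of the groups sum to at most $\|v\|+\|v\|_1/\sqrt s\le5\|v\|$. Hence $|v^\top\Gamma v|\le c_x^2\|v\|^2/2$, and so
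$$mc_x^2\|v\|^2/2\le\tfrac32\lambda\sqrt{ms}\,\|v\|.$$
Thus $\|v\|\le r_m/2$. Since $\hat\beta_I$ is a closest $s$-sparse vector to $\check\beta_I$, we get $\|\hat\beta_I-\beta\|\le r_m$. There are at most $2n$ dyadic blocks. ∎

### 5.3 Auxiliary Lemmas

Work in the setting of Proposition 8. Let $\beta_-$ and $\beta_+$ be the coefficients before and after the change, and put
$$\delta=\beta_+-\hat\beta_-,\qquad S=\operatorname{supp}\delta,\qquad e=\beta_+-\hat\beta_+=\delta-\hat\delta,\qquad g=g_J .$$
The vectors $\delta$, $\hat\delta$ and $e$ are $2s$-sparse.

We condition on the past up to the end of $B_0$, and assume $\|\hat\beta_--\beta_-\|\le r_m$. Then $\delta$ and $S$ are fixed. When studying $B_5$, we condition further on the past up to the end of $B_4$, and assume $\|e\|\le r_m$. Each of these two inequalities holds on $\mathcal E$ and is determined at the time of the conditioning. We never condition on $\mathcal E$ itself.

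**Lemma 11.** *Let $\bar g=\sum_{t\in J}\Sigma_t(\beta_t-\hat\beta_-)$. Then $\|\bar g\|\le C\kappa|J|$. With probability at least $1-4e^{-w_J}-2N^{-3}$,*
$$\|g-\bar g\|_\infty\le C\nu\sqrt{\ell|J|},\qquad\|g_S\|\le C\big(\kappa|J|+\nu\sqrt{s|J|}\big).$$

*Proof.* On $J$ we have $\|\beta_t-\hat\beta_-\|\le2\kappa$, which bounds $\bar g$. It also shows that $R_t=y_t-x_t^\top\hat\beta_-$ is conditionally sub-Gaussian with parameter $C\nu$. By Lemma 9(i), $\sum_JR_t^2\le C\nu^2|J|$ outside an event of probability $2e^{-|J|}\le2e^{-w_J}$.

Fix a unit vector $v$ and $w\ge1$. We claim that, outside a further event of probability $2e^{-w}$,
$$|v^\top(g-\bar g)|\le C\nu\sqrt{|J|w}.$$
For $w\le|J|$ this is Lemma 9(i). For $w>|J|$, that lemma gives $\sum_J(v^\top x_t)^2\le Cw$. The claim then follows from the Cauchy–Schwarz inequality and the bound on $\bar g$.

Apply the claim to the coordinate vectors with $w=4\ell$. Then apply it to a $1/2$-net of the unit sphere of $\mathbb R^S$, of size at most $5^{2s}$, with $w=w_J+4s$. Finally, note that $\nu\sqrt{|J|w_J}=\kappa|J|$. ∎

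**Lemma 12.** *Let $\delta^\circ$ be determined at the end of $B_0$, with $\|\delta^\circ-\delta\|\le c_x^2\kappa/(4C_x^2)$. Put $c_1=c_x^2/700$. Outside an event of probability $2e^{-cw_J}$, the test declares the correct side whenever*
$$|T(J)-g^\top\delta^\circ|\le c_1\kappa^2|J|.\tag{5}$$

*Proof.* By (3), $\|\delta\|\in[0.9\kappa,1.1\kappa]$ and $\|\delta^\circ\|\le2\kappa$. The summands $R_tx_t^\top\delta^\circ$ of $g^\top\delta^\circ$ are $C\nu\kappa$-subexponential. Their conditional means are $(\beta_t-\hat\beta_-)^\top\Sigma_t\delta^\circ$.

After the change, this mean is at least $c_x^2\|\delta\|^2-C_x^2\|\delta\|\|\delta^\circ-\delta\|\ge c_x^2\kappa^2/2$. Before the change, it is at most $2C_x^2r_m\kappa\le c_x^2\kappa^2/300$. The threshold $c_x^2\bar\kappa^2/16$ lies in $[c_x^2\kappa^2/144,c_x^2\kappa^2/4]$, so it is more than $2c_1\kappa^2$ away from both bounds.

Apply Lemma 9(i) with $w=cw_J$ and $c$ small. It places $g^\top\delta^\circ$ within $c_1\kappa^2|J|$ of the sum of the conditional means. ∎

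### 5.4 Proof of Proposition 7

On $\mathcal E$, a window on which $\beta_t$ is constant is not flagged. So every kept window contains a change point.

Let $m_k$ be the smallest power of two with $m_k\ge C_0L$ and $4r_{m_k}<\kappa_k$. Then
$$m_k\le CL(1+\sigma^2/\kappa_k^2)\le\Delta_k/300 .$$
Consider the window at scale $m_k$ whose middle block contains $\eta_k$. Its outer blocks lie in the two segments adjacent to $\eta_k$. Their estimates differ by at least $\kappa_k-2r_{m_k}>2r_{m_k}$, so the window is flagged.

This window therefore meets a kept window of length at most $3m_k$, possibly itself. That kept window lies within $6m_k<\Delta_k$ of $\eta_k$, so it contains $\eta_k$ and no other change point. The kept windows are disjoint and each contains a change point. Hence there are exactly $K$ of them, and $|\tilde\eta_k-\eta_k|\le3m_k\le\Delta_k/100$. ∎

### 5.5 Proof of Proposition 8

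Take $\delta^\circ=\varphi(\delta)$. Since $|\varphi(x)-x|\le\theta/2$ and $\varphi(0)=0$,
$$\|\delta^\circ-\delta\|\le\theta\sqrt{s/2}\le c_x^2\kappa/(4C_x^2).$$
By Lemma 12, it suffices to establish (5). Define
$$\mathcal R=\varphi(\delta)-\varphi(\hat\delta)-\varphi'(\hat\delta)\odot e,\qquad D=\frac1m\sum_{t\in B_5}z_tx_t-\bar f .$$
Since $\hat\varepsilon_t=\varepsilon_t+x_t^\top e$, we have the identity
$$T_1(J)-g^\top\delta^\circ=-g^\top\mathcal R+\|f\|D^\top e+\frac{\|f\|}m\sum_{t\in B_5}z_t\varepsilon_t.\tag{6}$$
We work on the event of Lemma 11. Because $\varphi'(0)=0$, the vector $f$ is $2s$-sparse. Hence $\|f\|\le CA_J$, where $A_J=\kappa|J|+\nu\sqrt{L|J|}$.

**Step 1: the Taylor remainder.** The derivative $\varphi'$ takes values in $[0,1]$ and is $\theta^{-1}$-Lipschitz. So $\|\mathcal R\|\le r_m$ and $\|\mathcal R\|_1\le r_m^2/(2\theta)\le C\sqrt s\,\sigma\Omega/\kappa$. Therefore
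$$|g^\top\mathcal R|\le\|\bar g\|\|\mathcal R\|+\|g-\bar g\|_\infty\|\mathcal R\|_1\le C\omega\kappa^2|J|+C\nu\sqrt{L|J|}\,\sigma\Omega/\kappa .$$

**Step 2: the imbalance.** For a unit vector $v$, we have $\mathbb E_{t-1}(v^\top x_t)^4\le2C_x^4$. Hölder's inequality then gives $\mathbb E_{t-1}|v^\top x_t|\ge c_x^3/(2C_x^2)$.

Apply Lemma 9(ii) to the $2p$ sequences $\pm(\bar f(j)-z_tx_t(j))$, with $\gamma=\sqrt{\ell/m}$. Their weighted conditional mean is
$$2\big(q_t^\top\bar f-2C_x^2c_x^{-3}\,\mathbb E_{t-1}|q_t^\top x_t|\big)\le0 .$$
Thus $\|D\|_\infty\le C\sqrt{\ell/m}$ with probability at least $1-N^{-3}$. Since $\|e\|_1\le\sqrt{2s}\,r_m$,
$$\|f\|\,|D^\top e|\le CA_J\Omega\le C\omega\kappa^2|J|+C\nu\sqrt{L|J|}\,\Omega .$$
By the last inequality in (3), the first two terms of (6) are together at most
$$C\omega\kappa^2|J|+C\sigma\kappa L^{3/2}\sqrt{|J|}/\rho=C\kappa^2|J|\big(\omega+\sqrt{h/|J|}\big).$$
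This is at most $c_1\kappa^2|J|/2$ when $C_{\rm SNR}$ and $C'$ are large.

**Step 3: the noise.** The weight $z_t$ is bounded and is a function of $x_t$ and the past. So $z_t\varepsilon_t$ is a $C\sigma$-subexponential martingale difference. For $w\le m$, Lemma 9(i) bounds the last term of (6), with probability at least $1-2e^{-w}$, by
$$CA_J\sigma\sqrt{w/m}\le C\kappa\nu\sqrt{|J|w}.\tag{7}$$
Here we used $|J|\le m$ and $\sigma\sqrt{L/m}\le C\kappa$. For $w=cw_J$ with $c$ small, the right side is at most $c_1\kappa^2|J|/2$. This proves (5). ∎

## 6 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* By the argument of Section 5.1, it suffices to prove Proposition 8 for $T_2$, with the new value of $h$. We keep the conventions of Section 5.3. Sums over $t$ run over $B_5$.

Take $\delta^\circ=\psi(\delta,\tau^2)$. The function $\psi(\cdot,v)$ is odd and satisfies $|\psi(x,v)-x|\le\theta'$. So $\delta^\circ$ is supported on $S$, and $\|\delta^\circ-\delta\|\le\sqrt{2s}\,\theta'\le C\omega\kappa$. Lemma 12 applies, and it remains to prove (5).

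Soft thresholding is 1-Lipschitz. Differentiating the Gaussian kernel therefore gives, for $v\in[\tau^2/2,\tau^2]$,
$$\partial_v\psi=\tfrac12\partial_x^2\psi,\qquad|\partial_x\psi|\le1,\qquad|\partial_x^i\psi|\le C\tau^{1-i}\quad(2\le i\le6).\tag{8}$$

**Step 1: the bias of $X$.** The matrix $Q_t^\top(Q_tQ_t^\top)^{-1/2}$ is $\mathcal F_{t-1}$-measurable and has operator norm at most 1. Hence $Z_t$ is conditionally sub-Gaussian with parameter $C$.

Apply Lemma 9(ii) to $Y_t(u,v)=u^\top(I_p-Z_tx_t^\top)v$, for $u,v\in\mathcal N$, with $\gamma=\sqrt{L/m}$. The weighted conditional mean is
$$\operatorname{tr}Q_t-c_x^{-2}\operatorname{tr}\{(Q_tQ_t^\top)^{1/2}\Sigma_t\}\le\operatorname{tr}Q_t-\operatorname{tr}\{(Q_tQ_t^\top)^{1/2}\}\le0 .$$
Put $M=I_p-m^{-1}\sum_tZ_tx_t^\top$. By (4), with probability at least $1-N^{-3}$, we have $u^\top Mv\le C\sqrt{L/m}$ for all $2s$-sparse unit vectors $u,v$.

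Now write
$$X=\delta+b+\xi,\qquad b=-Me,\qquad\xi=\sum_t\xi_t,\qquad\xi_t=Z_t\varepsilon_t/m .$$
The bound on $M$ gives
$$\|b_H\|\le C\Omega\quad\text{whenever }|H|\le2s.\tag{9}$$

**Step 2: the quadratic variation.** Let $V_j=\sum_t\xi_t(j)^2$. By Lemma 9(i) and (iii), with probability at least $1-CN^{-3}$, every $j$ satisfies
$$|\xi(j)|\le C\sigma\sqrt{\frac\ell m},\qquad V_j\le\frac{C\sigma^2}m,\qquad\sum_t|\xi_t(j)|^3\le\frac{C\sigma^3}{m^2},\qquad\sum_tZ_t(j)^2(x_t^\top e)^2\le Cmr_m^2.\tag{10}$$
The last bound gives $|\hat V_j^{1/2}-V_j^{1/2}|\le Cr_m/\sqrt m$. Also $r_m\le\sigma$ by the first inequality in (3). For $C_\tau$ large, it follows that
$$\max\{V_j,\hat V_j\}\le\tau^2/2,\qquad|\hat V_j-V_j|\le C\tau r_m/\sqrt m.\tag{11}$$

**Step 3: coordinates outside $S$.** Let $H_0$ index the $2s\wedge p$ largest entries of $|b|$. By (9), the remaining entries are at most $C\Omega/\sqrt s\le C\sigma\sqrt{\ell/m}$. So, for $C_\theta$ large and $j\notin S$, we have $|X(j)-b_{H_0}(j)|\le\theta'/2$.

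If $|x|\le\theta'/2$ and $v\le\tau^2$, then
$$|\psi(x,v)|\le\mathbb E(\tau|G|-\theta'/2)_+\le\tau N^{-2}.$$
Since $\psi$ is 1-Lipschitz in $x$,
$$\|\tilde\delta_{S^c}\|\le\|b_{H_0}\|+\sqrt p\,\tau N^{-2}\le C\Omega .$$
Thus $S^c\in\mathcal H$ when $C_H$ is large.

In the definition of $T_2$, choose $H'=S^c$ for an upper bound and $H=S^c$ for a lower bound. Whatever the other set in $\mathcal H$ may be, removing it changes $g_S^\top\tilde\delta$ by at most $C_H\Omega\|g_S\|$. Therefore
$$|T_2(J)-g_S^\top\tilde\delta|\le C_H\Omega\|g_S\|.\tag{12}$$

**Step 4: coordinates in $S$.** By (8) and (11),
$$\big|\tilde\delta(j)-\psi(\delta(j)+\xi(j),\tau^2-V_j)\big|\le|b(j)|+Cr_m/\sqrt m .$$
Consider $F(d)=\psi(x+d,v-d^2)$. The heat equation in (8) gives $F''(0)=0$. The derivative bounds give $|F'''(d)|\le C/\tau^2$ as long as $\tau^2/2\le v-d^2\le v\le\tau^2$. In this range,
$$|\psi(x+d,v-d^2)-\psi(x,v)-d\,\partial_x\psi(x,v)|\le C|d|^3/\tau^2 .$$
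Apply this successively with $d=\xi_t(j)$, starting from $(\delta(j),\tau^2)$. The path stays in the required range by (11). Summing and using (10), we obtain
$$\Big|\psi(\delta(j)+\xi(j),\tau^2-V_j)-\delta^\circ(j)-\sum_tW_t(j)\xi_t(j)\Big|\le C\sigma/m,$$
where
$$W_t(j)=\partial_x\psi\Big(\delta(j)+\sum_{t'<t}\xi_{t'}(j),\ \Big(\tau^2-\sum_{t'<t}\xi_{t'}(j)^2\Big)\vee\frac{\tau^2}2\Big).$$
These coefficients are $\mathcal F_{t-1}$-measurable and bounded by 1.

We have $\sqrt s\,(r_m/\sqrt m+\sigma/m)\le C\Omega$. Together with (9) and (12), this gives
$$|T_2(J)-g^\top\delta^\circ|\le C\Omega\|g_S\|+\Big|\sum_t(g_S\odot W_t)^\top\xi_t\Big|.$$

**Step 5: conclusion.** By Lemma 11 and (3),
$$C\Omega\|g_S\|\le C\omega\kappa^2|J|+\frac{C\sigma\kappa^2L\sqrt{s|J|}}{\nu\rho}=C\kappa^2|J|\big(\omega+\sqrt{h/|J|}\big)\le c_1\kappa^2|J|/2 .$$
The vector $g_S$ is known before $B_5$ begins. So the remaining sum consists of martingale differences that are $C\|g_S\|\sigma/m$-subexponential. Since $\|g_S\|\le CA_J$, it obeys the bound (7). It is therefore at most $c_1\kappa^2|J|/2$ outside an event of probability $2e^{-cw_J}$. This proves (5). ∎

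*Proof of Corollary 3.* Use the natural filtration. By independence, conditioning on the data in $B_0$ and $B_4$ leaves the law of the data in $J$ unchanged. The proof of Lemma 12 then applies with $\delta^\circ=\hat\delta$, for which the left side of (5) vanishes. Thus Proposition 8 holds for $T_0$ with $h=0$. ∎

## 7 Lower bounds

By rescaling we take $\sigma=2$, so that $\kappa\le1/4$. Assumption 1(b)–(c) then holds for conditionally centered Gaussian designs with covariance spectrum in $[1/2,2]$, and for independent centered Gaussian noise of variance at most 1.

*Proof of Lemma 4.* Let the design and the noise be i.i.d. standard Gaussian. Let the coefficient alternate between $0$ and a 1-sparse vector of norm $\kappa$. Put $h=\lfloor2\log(eK)/\kappa^2\rfloor$, which is at most $\Delta$ by (2). Choose each $\eta_k$ independently and uniformly from $\{(2k-1)\Delta,(2k-1)\Delta+h\}$. All the resulting laws belong to $\mathcal P$.

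The likelihood factorizes into $K$ independent binary testing problems. Each has Kullback–Leibler divergence $h\kappa^2/2\le\log(eK)$. By the inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6), each has Bayes error at least $1/(4eK)$.

All $K$ problems are thus solved with probability at most $e^{-1/(4e)}<0.95$. An estimator with error below $h/2$ solves them all, so $\mathfrak R\ge h/2$. ∎

*Proof of Lemma 5.* We build two hypotheses that disagree about a short interval $J$. Under the second, $J$ carries no signal, but the later design makes the new coefficient appear to be one that could have generated $J$. The discrepancy is hidden in a sparse perturbation of the design covariance. Such perturbations were used for linear functionals by Cai and Guo (2017).

**Step 1: parameters.** By (2), the claimed bound is at most $cs$. The preceding proof gives $\mathfrak R\ge1$, so we may assume that $s$ exceeds a large absolute constant. Put
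$$d=\lfloor s/2\rfloor,\qquad q=\lfloor p/(2d)\rfloor,\qquad r^2=\frac{d\log q}{800\Delta},\qquad h=\Big\lfloor\frac{c_0dr^4}{\kappa^4}\Big\rfloor,\qquad c_0=10^{-4}.$$
Then $q\ge4d^2$ and $\log q\ge\frac12\log p$. By (2), $r\le\kappa/40$, and so $h\le c_0d\le\Delta$. We may also assume $h\ge1$. It suffices to show that $\mathfrak R\ge h/2$.

Let $J=(n-\Delta-h,n-\Delta]$ and $B=(n-\Delta,n]$. Before $J$, both hypotheses have i.i.d. standard Gaussian design and noise. They share changes at $\Delta,\dots,(K-1)\Delta$, where the coefficient alternates as in the preceding proof and ends at $0$. These observations are independent of the rest, and we ignore them.

Write $x_t^{(1)}$ and $x_t^{(2)}$ for two disjoint sets of $dq$ covariates, each divided into $d$ groups of size $q$. Any remaining covariates are independent standard Gaussian with zero coefficient. We use two priors on $\mathbb R^{dq}$. Both select one uniform position in each group, independently across groups.

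- Under $\Pi$, the selected entries are independent $N(0,\tau_0^2)$, where $\tau_0^2=8\kappa^2/d$.
- Under $\Pi'$, they are independent and uniform on $\{\pm r/\sqrt d\}$.

Let $a(\gamma)=\gamma/(1+\|\gamma\|^2)$. Its Jacobian has operator norm at most 1, so $a$ is 1-Lipschitz. By Chebyshev's inequality, $\gamma\sim\Pi$ satisfies $2\kappa\le\|\gamma\|\le4\kappa\le1$ with probability at least $1-8/d$. Call such a $\gamma$ *regular*. It satisfies $\|a(\gamma)\|\ge\kappa$.

**Step 2: the first hypothesis.** Draw $\gamma\sim\Pi$. Given $\gamma$, generate independent observations as follows.

- On $J$, let $y_t\sim N(0,1)$ and $x_t^{(1)}\mid y_t\sim N(\gamma y_t,I)$. Let $x_t^{(2)}$ be independent standard Gaussian.
- On $B$, let $x_t$ be standard Gaussian and $y_t=a(\gamma)^\top x_t^{(1)}+\varepsilon_t^0$, with independent $\varepsilon_t^0\sim N(0,1)$.

On $J$, the regression of $y_t$ on $x_t$ has coefficient $(a(\gamma),0)$ and residual variance $1/(1+\|\gamma\|^2)$. The covariance of $x_t^{(1)}$ is $I+\gamma\gamma^\top$. So for regular $\gamma$ the law belongs to $\mathcal P$, with $\eta_K=n-\Delta-h$. Call the mixture $P_0$.

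Let $\mathcal D$ denote the data on $J$, and let $\Pi(\cdot\mid\mathcal D)$ be the posterior of $\gamma$ under $P_0$. Define an auxiliary law $Q$ by drawing $\mathcal D$ standard Gaussian, then $\gamma\sim\Pi(\cdot\mid\mathcal D)$, and then the data on $B$ as above. The distance $\mathrm{TV}(P_0,Q)$ is at most the distance between the two laws of $\mathcal D$.

Given $y_J=(y_t)_{t\in J}$, a sufficient statistic for $\gamma$ is
$$U=\sum_{t\in J}y_tx_t^{(1)}/\|y_J\|\sim N(\|y_J\|\gamma,I).$$
Let $\vartheta=\tau_0^2\|y_J\|^2$. Then $\mathbb E\vartheta=8\kappa^2h/d$, so $\mathbb P(\vartheta>1/2)\le c_0$. In one group, the likelihood ratio against the standard Gaussian law is $q^{-1}\sum_i\Lambda_i$, where
$$\Lambda_i=(1+\vartheta)^{-1/2}\exp\Big\{\frac{\vartheta U_i^2}{2(1+\vartheta)}\Big\}.$$
Under $Q$, given $y_J$ with $\vartheta\le1/2$, the $\Lambda_i$ are independent with mean 1 and variance $(1-\vartheta^2)^{-1/2}-1\le\vartheta^2$. Using $\mathrm{TV}\le\sqrt{\chi^2}$, we get
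$$\mathrm{TV}(P_0,Q)\le c_0+(e^{d/q}-1)^{1/2}.\tag{13}$$

**Step 3: coupling the posterior with the prior.** Continue under $Q$, given $y_J$. In one group, the posterior selects position $i$ with probability proportional to $\Lambda_i$. The value at that position is
$$\tau_0\Big(\frac{\sqrt\vartheta\,U_i}{1+\vartheta}+\frac G{\sqrt{1+\vartheta}}\Big),\qquad G\sim N(0,1).$$
Given $\mathcal D$, couple $i$ maximally with a uniform position $i'$, independently of $G$. Let $\gamma'$ have the value $\tau_0G$ at $i'$. Do this independently across groups. Then $\gamma'\sim\Pi$, and $\gamma'$ is independent of $\mathcal D$.

Suppose $\vartheta\le1/2$. The total variation distance between the two laws of the position is at most $q^{-1}\sum_j|\Lambda_j-1|$. Hence $\mathbb P(i\ne i'\mid y_J)\le\vartheta$. Since every $\Lambda_j\ge(1+\vartheta)^{-1/2}$, we also have
$$\mathbb E(U_i^2\mid y_J)\le(1+\vartheta)^{1/2}\,\mathbb E(\Lambda_1U_1^2\mid y_J)=(1+\vartheta)^{3/2}.$$
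Adding the contributions of the mean, the rescaling of $G$ and a mismatch of positions gives
$$\mathbb E(\|\gamma-\gamma'\|^2\mid y_J)\le d\tau_0^2(\vartheta+\vartheta^2+2\vartheta)\le32\kappa^2\vartheta .$$
By Markov's inequality,
$$\mathbb P(\|\gamma-\gamma'\|>r^2/2)\le c_0+\frac{1024\kappa^4h}{dr^4}\le1025c_0.\tag{14}$$

**Step 4: the second hypothesis.** Draw $\gamma'\sim\Pi$ and $w\sim\Pi'$ independently. Let $\mathcal D$ be standard Gaussian, so that the coefficient on $J$ is zero. At time $n-\Delta$, draw $\gamma$ from its conditional law given $(\gamma',\mathcal D)$ in the coupling of Step 3, and add it to the filtration. Set
$$u=\frac{1+r^2}{r^2}\,\{a(\gamma)-a(\gamma')\}\,\mathbf 1\{\|\gamma-\gamma'\|\le r^2/2\}.$$
Then $\|u\|\le1$. On $B$, take independent standard Gaussian $x_t^{(1)}$, $\varepsilon_t^0$ and $G_t$, and define
$$\zeta_t=\varepsilon_t^0+u^\top x_t^{(1)},\qquad x_t^{(2)}=w\zeta_t+G_t,\qquad y_t=\Big(a(\gamma')+\frac{r^2u}{1+r^2}\Big)^{\!\top}x_t^{(1)}+\varepsilon_t^0 .$$

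Fix $(\gamma',w)$ and condition on the past. Then $(x_t,y_t)$ is centered Gaussian. Since $\|w\|=r$,
$$\mathbb E(\varepsilon_t^0\mid\mathcal F_{t-1},x_t)=\frac{w^\top x_t^{(2)}-r^2u^\top x_t^{(1)}}{1+r^2}.$$
The terms in $u$ therefore cancel in the regression of $y_t$ on $x_t$. Its coefficient is $(a(\gamma'),w/(1+r^2))$, which is $s$-sparse and does not depend on the data. The residual variance is $1/(1+r^2)$.

Every unit linear form in $x_t$ has conditional standard deviation within $\sqrt2\,r$ of 1. So the covariance spectrum lies in $[1/2,2]$. For regular $\gamma'$ and every $w$, the law thus belongs to $\mathcal P$, with $\eta_K=n-\Delta$. Call the mixture $P_1$.

**Step 5: indistinguishability.** Condition on $\mathcal D$, $\gamma$, $\gamma'$ and $(x_t^{(1)},\varepsilon_t^0)_{t\in B}$. These variables determine $y_t$ and $\zeta=(\zeta_t)_{t\in B}$, and they are independent of $w$. The conditional law of $(x_t^{(2)})_{t\in B}$ has $\chi^2$-divergence from the standard Gaussian law equal to
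$$\mathbb E_{w,w'}\exp(\|\zeta\|^2w^\top w')-1=\Big\{1+\frac{\cosh(\|\zeta\|^2r^2/d)-1}q\Big\}^d-1,$$
where $w'$ is an independent copy of $w$. By Markov's inequality, $\|\zeta\|^2\le200\Delta$ with probability at least $0.99$. In that case the divergence is at most $\exp(dq^{-3/4})-1$.

Now replace $(x_t^{(2)})_{t\in B}$ by independent standard Gaussian vectors. On the event $\|\gamma-\gamma'\|\le r^2/2$ we have $y_t=a(\gamma)^\top x_t^{(1)}+\varepsilon_t^0$, so the resulting data coincide with a draw from $Q$. Combining this with (13) and (14),
$$\mathrm{TV}(P_0,P_1)\le1026c_0+0.01+(e^{d/q}-1)^{1/2}+(e^{dq^{-3/4}}-1)^{1/2}.$$
Since $q\ge4d^2$, this is at most $1/2$ for large $d$.

Suppose that some estimator had error below $h/2$ with probability at least $0.95$ throughout $\mathcal P$. It would distinguish $P_0$ from $P_1$ with each error probability at most $0.05+8/d$. That would force $\mathrm{TV}(P_0,P_1)\ge0.9-16/d$, a contradiction. Hence $\mathfrak R\ge h/2$. ∎
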